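# Extreme sample geometric quantiles at all levels under regular variation with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard and Stupfler (2015) found the asymptotic direction and magnitude of the extreme geometric quantiles of a distribution on $\mathbb R^d$ with a regularly varying density and infinite variance. We extend their theorems to the empirical distribution of $n$ independent observations, at a level $\lambda_n$ tending to one at any speed. We assume regular variation with index $\alpha\le2$, infinite variance, and a spectral measure that is not carried by two antipodal points. No density is needed, and the data may lie in a separable Hilbert space. For $\alpha<2$, the relative error of the sample quantile contour vanishes if and only if $n(1-\lambda_n)\to\infty$. The rescaled contour converges to a Poisson functional when $n(1-\lambda_n)$ has a finite positive limit, and to a functional of an $\alpha/2$-stable operator when this limit is zero. At the critical indices, the population formulae hold at every level once their slowly varying factor is stopped at the scale of the sample maximum. In $\mathbb R^d$, under an upper bound on the density, we prove a functional central limit theorem at intermediate levels. For $\alpha<2$ and under a second-order condition, we deduce the asymptotic normality of a Weissman estimator.

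**AMS Subject Classifications:** 62H05, 62G32, 60G70.

**Keywords:** Extreme quantile, geometric quantile, regular variation, Poisson process, functional central limit theorem.

## 1 Introduction

Let $X$ be a random element of a real separable Hilbert space $\mathbb H$ of dimension at least two, for instance $\mathbb R^d$, and let $S$ be the unit sphere of $\mathbb H$. Following Chaudhuri (1996), a geometric quantile of a probability measure $\mu$, with level $\lambda\in(0,1)$ and direction $u\in S$, is a minimizer of

$$q\mapsto\int(\|x-q\|-\|x\|)\,\mu(dx)-\lambda\langle u,q\rangle. \tag{1}$$

We call it a $\lambda u$-quantile. It always exists, and it is unique unless $\mu$ is carried by a line. We denote it by $q(\lambda u)$ when $\mu$ is the law $P$ of $X$, and by $\widehat q_n(\lambda u)$ when $\mu$ is the empirical measure $P_n$ of independent copies $X_1,\dots,X_n$ of $X$. At a fixed level the sample quantile is well understood: see Chaudhuri (1996), Koltchinskii (1997) and, in infinite dimension, Romon (2022).

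This paper is about the limit $\lambda\to1$. In $\mathbb R^d$, Girard and Stupfler (2017) showed that $\|q(\lambda u)\|$ is of order $(1-\lambda)^{-1/2}$ when the variance is finite. Girard and Stupfler (2015) treated regularly varying densities with infinite variance. They obtained equivalents of the direction and magnitude of $q(\lambda u)$, in which the tail index appears. More recently, Singha *et al.* (2026) gave bounds on $\|q(\lambda u)\|$ that require no moments.

Less is known about $\widehat q_n$. Paindaveine and Virta (2021) proved that extreme quantiles escape to infinity in the direction $u$ under conditions that allow a fixed empirical measure. Singha *et al.* (2023) let $n\to\infty$ and $\lambda_n\to1$ together, and obtained almost sure equivalents for distributions with a locally bounded density. Their result on the direction assumes a finite mean and $\sum_n\exp(-n(1-\lambda_n)^2)<\infty$. Their result on the magnitude assumes a finite variance and $n(1-\lambda_n)^3\to\infty$. In the infinite variance case, Girard and Stupfler (2015) expected consistency when $\lambda_n\to1$ slowly enough and proposed an extrapolation in the manner of Weissman (1978). They left both questions open.

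We extend the two main theorems of Girard and Stupfler (2015) to $\widehat q_n(\lambda_nu)$, with no restriction on the speed of $\lambda_n$. This identifies exactly the levels at which their formulae describe the data, and gives the formulae that replace them elsewhere. The same proofs yield their population theorems uniformly in $u$, without a density and in any dimension, provided the spectral measure is not carried by two antipodal points. In $\mathbb R^d$, under a density bound that is weaker than their assumption, we also find the Gaussian fluctuations of the whole contour at intermediate levels.

The distinction between a Gaussian and a Poisson regime is classical for order statistics, and Chernozhukov (2005) established it for quantile regression by convexity arguments. Davis *et al.* (1987) obtained Poisson limits for convex hulls. For the tails of halfspace depth, see Einmahl *et al.* (2015) and He and Einmahl (2017). Geometric quantiles have a third regime, because they are not confined to the convex hull of the sample.

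Section 2 states the results, Section 3 evaluates them in a Pareto model, and Section 4 contains the proofs.

## 2 Main results

Write $s(x)=x/\|x\|$, with $s(0)=0$, and $\Pi_uy=y-\langle y,u\rangle u$. For $z=r\theta$ with $r>0$ and $\theta\in S$, set

$$g_z(y)=1+\langle s(y-z),\theta\rangle,\qquad h_z(y)=\Pi_\theta\,s(y-z).$$

We work under the following condition.

$(R_\alpha)$ The function $V(t)=\mathbb P(\|X\|>t)$ is regularly varying with index $-\alpha<0$. As $t\to\infty$, the law of $s(X)$ given $\|X\|>t$ converges weakly to a probability measure $\sigma$ on $S$ that is not carried by a set $\{w,-w\}$.

Let $\nu$ be the image of $\alpha r^{-\alpha-1}dr\,\sigma(dw)$ under $(r,w)\mapsto rw$. Put $\mathcal L(t)=\int_0^tr^{\alpha-1}V(r)\,dr$, so that $\mathcal L(\infty)=\infty$ if and only if $\mathbb E\|X\|^\alpha=\infty$. Define

$$I(u)=\begin{cases}\int h_u\,d\nu,&\alpha<1,\\ \int\Pi_uw\,\sigma(dw),&\alpha=1,\end{cases}\qquad J(u)=\begin{cases}\int g_u\,d\nu,&\alpha<2,\\ \int\|\Pi_uw\|^2\sigma(dw),&\alpha=2.\end{cases}$$

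Girard and Stupfler (2015) use a stronger condition $(M_\alpha)$. It requires $\mathbb H=\mathbb R^d$ and a density $f$, continuous near infinity, with $\|y\|^df(y)$ locally bounded. It also requires that $t^df(ty)/V(t)$ converge to a positive function $Q(y)$, pointwise and uniformly on $S$, with $V$ regularly varying of index $-\alpha$. Their $V$ is equivalent to a constant multiple of ours, and the constant cancels in their results. With our normalization, $\nu(dy)=Q(y)dy$ and $\sigma$ has density $Q/\alpha$ on $S$. Their Theorems 1 and 2 then read as follows.

**Proposition 1** (Girard and Stupfler, 2015). *Assume $(M_\alpha)$, fix $u\in S$ and write $q(\lambda u)=r\theta$. As $\lambda\uparrow1$,*

$$\frac{\theta-u}{V(r)}\to I(u)\quad\text{if }\alpha<1,\qquad\frac{1-\lambda}{V(r)}\to J(u)\quad\text{if }\alpha<2. \tag{2}$$

*When $\mathcal L(\infty)=\infty$,*

$$\frac{r(\theta-u)}{\mathcal L(r)}\to I(u)\quad\text{if }\alpha=1,\qquad\frac{r^2(1-\lambda)}{\mathcal L(r)}\to J(u)\quad\text{if }\alpha=2. \tag{3}$$

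From now on, $(\lambda_n)$ is any sequence in $(0,1)$ tending to one, and

$$\varepsilon_n=1-\lambda_n,\qquad k_n=n\varepsilon_n,\qquad b_n=\inf\{t:V(t)\le1/n\}.$$

Let $R_n(u)=\|\widehat q_n(\lambda_nu)\|$ and $\Theta_n(u)=s(\widehat q_n(\lambda_nu))$. Under $(R_\alpha)$, the sample is not collinear with probability tending to one. On this event $\widehat q_n$ is unique and continuous in its index and in the data, so the suprema below are measurable.

Let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $w_1,w_2,\dots$ be independent with law $\sigma$, and independent of the $T_i$. The points $Y_i=T_i^{-1/\alpha}w_i$ form a Poisson process with intensity $\nu$.

We write $\xi_n(u)\rightsquigarrow\xi(u)$ if versions of the $P_n$ and of $(Y_i)$ can be built on one probability space so that $\sup_{u\in S}\|\xi_n(u)-\xi(u)\|\to0$ in probability. One construction will serve for all statements and all sequences $(\lambda_n)$, so these limits hold jointly in distribution. For a deterministic limit, $\rightsquigarrow$ is uniform convergence in probability.

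**Theorem 1.** *Assume $(R_\alpha)$ with $\alpha\in(0,2)$. Then (2) holds uniformly in $u\in S$, and the sample quantile behaves as follows.*

*(i) If $k_n\to\infty$, then*

$$\frac{1-\lambda_n}{V(R_n(u))}\rightsquigarrow J(u),\qquad\text{and, if }\alpha<1,\qquad\frac{\Theta_n(u)-u}{V(R_n(u))}\rightsquigarrow I(u).$$

*(ii) If $k_n\to k\in(0,\infty)$, then*

$$\frac{\widehat q_n(\lambda_nu)}{b_n}\rightsquigarrow\rho_k(u)u,\qquad\text{where}\quad\rho_k(u)=\inf\Big\{r>0:\sum_ig_{ru}(Y_i)\le k\Big\}.$$

*If $\alpha<1$, then for each fixed $u$ with $\sigma\{u\}=0$ we also have $n(\Theta_n(u)-u)\to\sum_ih_{\rho_k(u)u}(Y_i)$ in probability, in the same construction.*

*(iii) If $k_n\to0$, then*

$$\frac{\sqrt{k_n}}{b_n}\,\widehat q_n(\lambda_nu)\rightsquigarrow\Big(\frac12\sum_i\|\Pi_uY_i\|^2\Big)^{1/2}u,$$

*and, if $\alpha<1$,*

$$\frac{nR_n(u)}{b_n}(\Theta_n(u)-u)\rightsquigarrow\Pi_u\sum_iY_i.$$

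*The limiting radii in (ii) and (iii) are almost surely bounded away from $0$ and $\infty$ on $S$.*

The radius in (iii) is a function of $\sum_iY_i\otimes Y_i$, which is the series representation of an $\alpha/2$-stable operator (LePage *et al.*, 1981). This operator takes the place of the covariance matrix in the formula of Girard and Stupfler (2017). In particular, the level enters through $(1-\lambda_n)^{-1/2}$, whatever the value of $\alpha$.

At the critical indices the limits are deterministic, and one formula covers all levels.

**Theorem 2.** *Assume $(R_\alpha)$ with $\alpha\in\{1,2\}$ and $\mathcal L(\infty)=\infty$. Then (3) holds uniformly in $u\in S$. Moreover, for every sequence $\lambda_n\to1$:*

*(i) if $\alpha=1$, then $\displaystyle\frac{R_n(u)}{\mathcal L(R_n(u)\wedge b_n)}(\Theta_n(u)-u)\rightsquigarrow I(u)$;*

*(ii) if $\alpha=2$, then $\displaystyle\frac{R_n(u)^2}{\mathcal L(R_n(u)\wedge b_n)}(1-\lambda_n)\rightsquigarrow J(u)$.*

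To compare $\widehat q_n$ with $q$, let $U=V$ if $\alpha<2$ and $U(t)=\mathcal L(t)/t^2$ if $\alpha=2$. Set $t_n=\inf\{t>0:U(t)\le\varepsilon_n\}$, so that $U(t_n)\sim\varepsilon_n$. When $\alpha\le 2$ and the variance is infinite, the proofs show that

$$q(\lambda_nu)/t_n\to\rho(u)u\quad\text{uniformly in }u,\qquad\rho(u)=J(u)^{1/\alpha}. \tag{4}$$

**Corollary 1.** *Assume $(R_\alpha)$ with $\alpha\le2$ and $\mathbb E\|X\|^2=\infty$.*

*(i) The relative error $\|\widehat q_n(\lambda_nu)-q(\lambda_nu)\|/\|q(\lambda_nu)\|$ tends to $0$ in probability, for one $u$ or equivalently uniformly in $u$, if and only if*

$$k_n\to\infty\quad\text{when }\alpha<2,\qquad\frac{\mathcal L(t_n\wedge b_n)}{\mathcal L(t_n)}\to1\quad\text{when }\alpha=2.$$

*For $\alpha=2$ and every sequence $\lambda_n\to1$, uniformly in $u$,*

$$\frac{R_n(u)}{\|q(\lambda_nu)\|}=\Big(\frac{\mathcal L(t_n\wedge b_n)}{\mathcal L(t_n)}\Big)^{1/2}(1+o_{\mathbb P}(1)). \tag{5}$$

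*(ii) If $\mathbb E\|X\|<\infty$, then $R_n(u)(\Theta_n(u)-u)\rightsquigarrow\Pi_u\mathbb EX$ for every sequence $\lambda_n\to1$.*

**Example.** Assume $(R_2)$ with $V(t)\sim ct^{-2}(\log t)^\beta$, $\beta\ge-1$, and take $\varepsilon_n=n^{-p}$ with $p>0$. The ratio in (5) tends to $\min(1,1/p)^{(\beta+1)/2}$. The sample quantile is therefore consistent at level $1-1/n$, which never happens for $\alpha<2$. When $\beta=-1$, it is consistent for every $p$.

We turn to fluctuations, under a condition that follows from $(M_\alpha)$.

$(D)$ $\mathbb H=\mathbb R^d$ and, outside some ball, $X$ has a density satisfying $f(x)\le C\|x\|^{-d}V(\|x\|)$.

Let $W$ be a centered Gaussian white noise with $\mathbb E[W(\varphi)W(\psi)]=\int\varphi\psi\,d\nu$, acting coordinatewise on vector functions.

**Theorem 3.** *Assume $(R_\alpha)$ with $\alpha\le2$, $\mathbb E\|X\|^2=\infty$ and $(D)$. If $nV(t_n)\to\infty$, then, in distribution for the uniform norm on $S$,*

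$$\varepsilon_n\sqrt{\frac n{V(t_n)}}\Big(\frac{R_n(u)}{\|q(\lambda_nu)\|}-1\Big)\to\xi(u):=\frac1\alpha W(g_{\rho(u)u}).$$

*If $\alpha<2$, the condition on $\lambda_n$ is $k_n\to\infty$ and the rate is $\sqrt{k_n}$. In this case, jointly with the above,*

$$\sqrt{\frac n{\varepsilon_n}}\,\frac{\Pi_u(\widehat q_n(\lambda_nu)-q(\lambda_nu))}{\|q(\lambda_nu)\|}\to W(h_{\rho(u)u})+\frac{K(u)}{J(u)}\xi(u),$$

*where $K(u)=\int\langle y,y-u\rangle\|y-u\|^{-3}\,\Pi_uy\,\nu(dy)$.*

For $\alpha<2$ and under $(D)$, asymptotic normality thus holds on the entire range of consistency. No second-order condition is needed. Since $0\le g_z\le2$, the variance of $\xi(u)$ is then at most $2/\alpha^2$. For $\alpha=2$, we do not study fluctuations when $nV(t_n)$ stays bounded.

Finally, let $1/\widehat\alpha_n$ be the Hill estimator based on the $\lfloor k_n\rfloor$ largest of the $\|X_i\|$. For a second level $\lambda_n'=1-\varepsilon_n'$, the extrapolation proposed by Girard and Stupfler (2015) gives

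$$q_n^*(u)=(\varepsilon_n/\varepsilon_n')^{1/\widehat\alpha_n}\,\widehat q_n(\lambda_nu).$$

**Corollary 2.** *Let $\mathbb H=\mathbb R^d$, $\alpha\in(0,2)$ and $0<\gamma<\min(\alpha,2-\alpha)$. Assume that, outside some ball, $X$ has a density $Q(x)(1+O(\|x\|^{-\gamma}))$, where $Q$ is positive, continuous and homogeneous of degree $-d-\alpha$. With $c=\int_{\|x\|>1}Q(x)dx$, we have, uniformly in $u$,*

$$(1-\lambda)\|q(\lambda u)\|^\alpha=cJ(u)+O((1-\lambda)^{\gamma/\alpha}). \tag{6}$$

*Suppose that $\ell_n=\log(\varepsilon_n/\varepsilon_n')\to\infty$, $\ell_n/\sqrt{k_n}\to0$ and $\sqrt{k_n}\,\varepsilon_n^{\gamma/\alpha}\to0$. Then, in distribution for the uniform norm on $S$,*

$$\frac{\sqrt{k_n}}{\ell_n}\,\frac{q_n^*(u)-q(\lambda_n'u)}{\|q(\lambda_n'u)\|}\to\zeta u,\qquad\zeta\sim\mathcal N(0,\alpha^{-2}).$$

## 3 Illustrations

The limits can be computed exactly in the bivariate Pareto model used by Girard and Stupfler (2015). Let $X=T\Sigma^{1/2}w$, where $\Sigma$ is positive definite, $\mathbb P(T>t)=t^{-\alpha}$ for $t\ge1$, and $w$ is uniform on the circle and independent of $T$.

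For $\alpha=2$, we have $\mathcal L(t)\sim\frac12\operatorname{tr}\Sigma\,\log t$ and $J(u)=1-u'\Sigma u/\operatorname{tr}\Sigma$. Hence, at every level,

$$R_n(u)^2=\frac{\operatorname{tr}\Sigma-u'\Sigma u}{4\varepsilon_n}\,\log\min(n,1/\varepsilon_n)\,(1+o_{\mathbb P}(1)).$$

The sample contour always has the correct asymptotic shape. Its size is too small when $\varepsilon_n=n^{-p}$ with $p>1$.

Now let $\alpha=1$ and let $\Sigma$ be the identity, so that $b_n=n$. If $\phi\in[0,\pi]$ is the angle between $u$ and $w$, then

$$\int_0^\infty g_{tu}(w)\,dt=1+\cos\phi,\qquad\int_0^\infty\|h_{tu}(w)\|^2dt=(\pi-\phi)\sin\phi.$$

Both expressions have mean $1$. Since $g_u^2=2g_u-\|h_u\|^2$ away from $u$, we get $J(u)=\int g_u^2\,d\nu=1$. Moreover, $\frac12\sum_i\|\Pi_uY_i\|^2$ has Laplace transform $x\mapsto\exp(-\sqrt{2x/\pi})$, which is that of $1/(\pi Z^2)$ for a standard normal $Z$. The ratio $\varrho_n=R_n(u)/\|q(\lambda_nu)\|$ therefore satisfies, in distribution,

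$$\sqrt{k_n}(\varrho_n-1)\to Z\quad\text{if }k_n\to\infty,\qquad\frac{\varrho_n}{\sqrt{k_n}}\to\frac1{\sqrt\pi\,|Z|}\quad\text{if }k_n\to0.$$

## 4 Proofs

Paragraph 4.1 gives deterministic results that apply to arbitrary measures, including atomic ones. Paragraph 4.2 supplies the probabilistic input, and the remaining paragraphs prove the results of Section 2.

### 4.1 Preliminary results

Let $\omega(y)=1\wedge\|y\|$. An *annulus* is a set $\{1/c\le\|z\|\le c\}$ with $c>1$, and constants $C$ may depend on the annulus. For a measure $m$, let $G_m(z)=\int g_z\,dm$ and $H_m(z)=\int h_z\,dm$. If $m$ is finite and $z=r\theta$, then

$$F_m(z):=\int s(z-y)\,m(dy)=(m(\mathbb H)-G_m(z))\theta-H_m(z). \tag{7}$$

Splitting the quantile equation into radial and transverse parts follows Girard and Stupfler (2015, 2017). The kernels are unchanged when $z$ and $y$ are multiplied by the same positive number, and quantiles are scale equivariant.

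**Lemma 1.** *(i) For $z=r\theta$ in an annulus and all $y$, we have $0\le g_z\le C\omega^2$, $\|h_z\|\le C\omega$ and*

$$\Big|g_z(y)-\frac{\omega(y)^2\|\Pi_\theta s(y)\|^2}{2r^2}\Big|\le C\omega(y)^3,\qquad\Big\|h_z(y)-\frac{\omega(y)\Pi_\theta s(y)}r\Big\|+\mathbb 1_{\{y=z\}}\le C\omega(y)^2. \tag{8}$$

*(ii) For $0<r<r'$,*

$$g_{r\theta}(y)\ge\frac{\|\Pi_\theta y\|^2}{2(r+\|y\|)^2},\qquad g_{r\theta}(y)-g_{r'\theta}(y)\ge\frac{(r'-r)\|\Pi_\theta y\|^2}{(r'+\|y\|)^3}. \tag{9}$$

*(iii) Every $\lambda u$-quantile $q$ of $\mu$ satisfies $\|F_\mu(q)-\lambda u\|\le\mu\{q\}$. If $q=r\theta\ne0$, then*

$$\Big|G_\mu(q)-(1-\lambda)-\frac\lambda2\|\theta-u\|^2\Big|\le\mu\{q\},\qquad\Big\|H_\mu(q)-\lambda\Big(\theta-u-\frac12\|\theta-u\|^2\theta\Big)\Big\|\le\mu\{q\}. \tag{10}$$

**Proof of Lemma 1.** (i) All terms are bounded, so it is enough to consider small $y$. There $h_z(y)=\Pi_\theta y/\|z-y\|=\Pi_\theta y/r+O(\|y\|^2)$ and $g_z=1-(1-\|h_z\|^2)^{1/2}$.

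(ii) The first inequality follows from $2g_z=g_z^2+\|h_z\|^2$, valid for $y\ne z$. If $\Pi_\theta y\ne0$, the second follows from $\partial_rg_{r\theta}(y)=-\|\Pi_\theta y\|^2/\|y-r\theta\|^3$. Otherwise $r\mapsto g_{r\theta}(y)$ is a nonincreasing step function.

(iii) The one-sided derivative of (1) at $q$ along $w$ is $\langle F_\mu(q)-\lambda u,w\rangle+\mu\{q\}\|w\|$. It is nonnegative for all $w$, which proves the first claim. To get (10), project on $\theta$ and on its orthogonal complement, using (7) and $1-\langle u,\theta\rangle=\|\theta-u\|^2/2$. ■

By (10), as soon as $\lambda\to1$ and $\theta-u\to0$,

$$\theta-u=H_\mu(q)+o(\|H_\mu(q)\|)+O(\mu\{q\}). \tag{11}$$

The next lemma locates the quantile from the values of $G_\mu$ on the ray of direction $u$. It uses neither smoothness nor compactness of $S$.

**Lemma 2.** *Let $\mu_n$ be probability measures with $\int\omega\,d\mu_n=o(\sqrt{\varepsilon_n})$. Suppose that $G_{\mu_n}(ru)/\varepsilon_n\to\Gamma(r,u)$ uniformly in $u$, for each rational $r>0$. Suppose that $\Gamma:(0,\infty)\times S\to[0,\infty)$ satisfies*

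$$\inf_u[\Gamma(r,u)-\Gamma(r',u)]>0\ \text{ for }r<r',\qquad\lim_{r\to0}\inf_u\Gamma(r,u)=\infty,\qquad\lim_{r\to\infty}\sup_u\Gamma(r,u)=0. \tag{12}$$

*Then $\rho_\Gamma(u)=\inf\{r:\Gamma(r,u)\le1\}$ is bounded away from $0$ and $\infty$, and any $\lambda_nu$-quantiles of $\mu_n$ converge to $\rho_\Gamma(u)u$ uniformly in $u$.*

**Proof of Lemma 2.** The bounds on $\rho_\Gamma$ follow from (12). It suffices to consider directions $u_n$ with $\rho_\Gamma(u_n)\to\rho_*$, and $\lambda_nu_n$-quantiles $q_n$ of $\mu_n$. We drop the index $n$.

By Lemma 1(iii), $\lambda u=\int\varsigma\,d\mu$, where $\varsigma(x)=s(q-x)$ for $x\ne q$ and $\|\varsigma(q)\|\le1$. Since $\|\Pi_u\varsigma\|^2\le2(1-\langle\varsigma,u\rangle)$, we have $\int\|\Pi_u\varsigma\|^2d\mu\le2\varepsilon$. Markov's inequality gives

$$\mu(\|\Pi_u\varsigma\|^2>6\varepsilon)\le1/3,\qquad\mu(\omega>\sqrt\varepsilon)\to0.$$

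For large $n$ there is thus a point $x$ with $\|x\|\le\sqrt\varepsilon$ and $\|\Pi_u(q-x)\|\le\sqrt{6\varepsilon}\,\|q-x\|$. Consequently

$$\|\Pi_uq\|\le4\sqrt\varepsilon\,(1+\|q\|). \tag{13}$$

The integral in (1) is a convex function, with subgradient $F_\mu(ru)$ at $ru$ and subgradient $\lambda u$ at $q$. Hence $\langle F_\mu(ru)-\lambda u,ru-q\rangle\ge0$. By (7), (13) and Lemma 1(i), this gives, for fixed $r$,

$$\Big(1-\frac{G_\mu(ru)}\varepsilon\Big)(\langle q,u\rangle-r)\le\frac{\langle H_\mu(ru),\Pi_uq\rangle}\varepsilon=o(1+\|q\|).$$

Take rationals $0<r_1<\rho_*<r_2$. By (12), there is $\eta>0$ such that the first factor is eventually at most $-\eta$ for $r=r_1$, and at least $\eta$ for $r=r_2$. Therefore

$$r_1-o(1+\|q\|)\le\langle q,u\rangle\le r_2+o(1+\|q\|).$$

Together with (13), this shows that $q$ is bounded. It then follows that $\Pi_uq\to0$ and, since $r_1,r_2$ are arbitrary, that $\langle q,u\rangle\to\rho_*$. ■

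We write $m_n\to_jm$ if the measures $\omega^jm_n$ and $\omega^jm$ are finite and $\omega^jm_n\to\omega^jm$ weakly on $\mathbb H$. Mass at the origin is immaterial, since $g_z(0)=0$ and $h_z(0)=0$. Note that $\to_1$ implies $\to_2$.

**Lemma 3.** *Let $z_n,z_n'$ lie in an annulus, with $\|z_n-z_n'\|\to0$ and*

$$\lim_{\eta\to0}\limsup_n\,m\{y:\|y-z_n'\|\le\eta\}=0. \tag{14}$$

*If $m_n\to_2m$, then $G_{m_n}(z_n)-G_m(z_n')\to0$ and $m_n\{z_n\}\to0$. If $m_n\to_1m$, then also $H_{m_n}(z_n)-H_m(z_n')\to0$.*

**Proof of Lemma 3.** Multiply the measures by a continuous cutoff that vanishes on $\{\|y\|\le\delta\}$ and equals $1$ on $\{\|y\|\ge2\delta\}$. By Lemma 1(i), the resulting errors vanish as $n\to\infty$ and then $\delta\to0$. We may thus assume that the measures are finite and that $m_n\to m$ weakly. This convergence is uniform over functions with a given bound and a given Lipschitz constant (Dudley, 2002, Theorem 11.3.3).

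Let $s_\eta(x)=x/(\eta\vee\|x\|)$ and $\psi_\eta(x)=1\wedge(2-\|x\|/\eta)_+$. Both are bounded by $1$ and are $1/\eta$-Lipschitz. Testing against unit vectors, we obtain

$$\Big\|\int s_\eta(z_n-y)\,m_n(dy)-\int s_\eta(z_n'-y)\,m(dy)\Big\|\to0,$$

and the same holds for $\psi_\eta$. Since $\|s-s_\eta\|+\mathbb 1_{\{0\}}\le\psi_\eta$,

$$\limsup_n\big(\|F_{m_n}(z_n)-F_m(z_n')\|+m_n\{z_n\}\big)\le2\limsup_n\,m\{y:\|y-z_n'\|\le2\eta\}.$$

Let $\eta\to0$ and use (7). ■

### 4.2 Auxiliary results on regular variation

We assume $(R_\alpha)$ throughout. Karamata's theorem, Potter's bounds and the uniform convergence theorem are used as in Bingham *et al.* (1987, Section 1.5). For $j>\alpha$ and $0<\delta\le1$, Karamata's theorem gives

$$\frac{\mathbb E[\omega(X/t)^j\,\mathbb 1_{\{\|X\|\le\delta t\}}]}{V(t)}\to\frac{\alpha\,\delta^{j-\alpha}}{j-\alpha},\qquad\mathbb E\,\omega(X/t)^j=O(V(t)). \tag{15}$$

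The function $A(t)=\mathbb E\,\omega(X/t)=t^{-1}\int_0^tV$ is regularly varying with index $-\min(1,\alpha)$. Hence

$$A(t)^2=o(U(t)) \tag{16}$$

for $\alpha<2$. This also holds when $\alpha=2$ and $\mathcal L(\infty)=\infty$, because $A(t)=O(1/t)$ in that case.

Condition (14) always holds for $m=\nu$, since the radial part of $\nu$ has a continuous density. We also use the identity

$$\inf_{u\in S}\big(\|\Pi_uw\|^2+\|\Pi_uw'\|^2\big)=1-|\langle w,w'\rangle|,\qquad w,w'\in S. \tag{17}$$

The assumption on $\sigma$ means that $\mathbb E(1-|\langle w_1,w_2\rangle|)>0$. By (9), (17) and Lemma 1(i), $J$ is therefore bounded away from $0$ and $\infty$.

Denote by $P^t$ the law of $X/t$, and by $P_n^t$ the empirical measure of the $X_i/t$. Let $N_n=nP_n^{b_n}$ and $N=\sum_i\delta_{Y_i}$.

**Lemma 4.** *(i) If $j>\alpha$ and $\tau_n\to\infty$, then $P^{\tau_n}/V(\tau_n)\to_j\nu$. If moreover $nV(\tau_n)\to\infty$, then $P_n^{\tau_n}/V(\tau_n)\to_j\nu$ in probability.*

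*(ii) There are versions of the $N_n$ and $N$ such that $N_n\to_jN$ in probability for every $j>\alpha$.*

**Proof of Lemma 4.** (i) Condition $(R_\alpha)$ gives weak convergence on each set $\{\|y\|>\delta\}$, and (15) controls the complement. For bounded continuous $\varphi$, the variance of $\int\omega^j\varphi\,dP_n^{\tau_n}/V(\tau_n)$ is $O(1/(nV(\tau_n)))$ by (15). Countably many such $\varphi$ determine weak convergence, and the second claim follows.

(ii) Let $\varphi\ge0$ be bounded, continuous and zero near the origin. As $nV(b_n)\to1$,

$$\mathbb Ee^{-\int\varphi\,dN_n}=\Big(1-\int(1-e^{-\varphi})\,dP^{b_n}\Big)^n\to\exp\Big(-\int(1-e^{-\varphi})\,d\nu\Big).$$

Thus $N_n\to N$ in distribution, in the Polish space of measures on $\mathbb H\setminus\{0\}$ that are finite away from the origin (Kallenberg, 2017, Chapter 4). Skorokhod's theorem gives almost surely convergent versions. They determine versions of $P_n$, any missing mass being placed at $0$. The contribution of $\{\|y\|\le\delta\}$ is controlled by (15) and Markov's inequality. ■

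Weak convergence implies norm convergence of the integrals of any bounded function with values in a separable Hilbert space, provided it is almost everywhere continuous for the limit. This follows from Skorokhod's theorem and dominated convergence. We apply it to $s(y)$, and to $s(y)\otimes s(y)$ in the Hilbert–Schmidt norm. The latter controls integrals of $\|\Pi_us(y)\|^2$ uniformly in $u$.

The next lemma is a form of the classical weak law for variables with a slowly varying truncated mean.

**Lemma 5.** *Let $\alpha\in\{1,2\}$, $\mathcal L(\infty)=\infty$, $\tau_n\to\infty$ and $c_n=\alpha\mathcal L(\tau_n\wedge b_n)/\tau_n^\alpha$. Let $\varphi$ be bounded and continuous on $S$, with values in a separable Hilbert space. Then, in probability,*

$$\frac1{c_n}\int\omega^\alpha\,(\varphi\circ s)\,dP_n^{\tau_n}\to\int\varphi\,d\sigma,\qquad\frac1{c_n}\int\omega^{\alpha+1}dP_n^{\tau_n}\to0.$$

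*The same holds for $P^{\tau_n}$, with $b_n$ replaced by $\infty$.*

**Proof of Lemma 5.** The function $\mathcal L$ is slowly varying and $t^\alpha V(t)=o(\mathcal L(t))$ (Bingham *et al.*, 1987, Proposition 1.5.9a). Since $\mathcal L(\infty)=\infty$,

$$\mathbb E[(\|X\|\wedge t)^\alpha\varphi(s(X))]=\int_0^t\alpha r^{\alpha-1}V(r)\,\mathbb E[\varphi(s(X))\mid\|X\|>r]\,dr=\alpha\mathcal L(t)\Big(\int\varphi\,d\sigma+o(1)\Big).$$

With (15), this proves the statements about $P^{\tau_n}$.

Suppose next that $\tau_n\le Mb_n$ for a constant $M\ge1$. Then $\mathcal L(\tau_n\wedge b_n)\sim\mathcal L(\tau_n)$, so the means of both statistics have the stated limits. This settles the second statistic, which is nonnegative. By (15), the variance of the first is of order at most

$$\frac{V(\tau_n)}{nc_n^2}=\Big(\frac{V(\tau_n)}{c_n}\Big)^2\frac1{nV(\tau_n)}.$$

It tends to $0$ because $\liminf nV(\tau_n)\ge M^{-\alpha}$.

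In general, the event $\{\max_i\|X_i\|\le Mb_n\}$ has probability at least $1-M^{-\alpha}-o(1)$. On this event, replacing $\tau_n$ by $\tau_n\wedge Mb_n$ changes neither $\|X_i\|\wedge\tau_n$ nor $\tau_n\wedge b_n$. It therefore leaves the first statistic unchanged and does not decrease the second. Apply the previous case and let $M\to\infty$. ■

Convergence in probability can be checked along almost surely convergent subsequences. We may therefore apply Lemmas 2 and 3 pathwise whenever their assumptions hold in probability, and we do so below.

### 4.3 Proof of Theorem 1

(i) Let $\mu_n=P_n^{t_n}$. Lemma 4 gives $\mu_n/\varepsilon_n\to_2\nu$, and (16) gives $\int\omega\,d\mu_n=o_{\mathbb P}(\sqrt{\varepsilon_n})$. Applying Lemma 3 to arbitrary sequences of directions, we obtain

$$G_{\mu_n}(ru)/\varepsilon_n\rightsquigarrow G_\nu(ru)=r^{-\alpha}J(u).$$

This limit satisfies (12). By Lemma 2,

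$$z_n(u):=\widehat q_n(\lambda_nu)/t_n\rightsquigarrow\rho(u)u. \tag{18}$$

The uniform convergence theorem yields $V(R_n(u))/\varepsilon_n\rightsquigarrow1/J(u)$.

If $\alpha<1$, then $\mu_n/\varepsilon_n\to_1\nu$. Lemma 3 and (18) give $H_{\mu_n}(z_n(u))/\varepsilon_n\rightsquigarrow I(u)/J(u)$ and $\mu_n\{z_n(u)\}/\varepsilon_n\rightsquigarrow0$. The claim on the direction follows from (11).

The same argument applies to $\mu_n=P^{t_n}$, for any sequence $\lambda_n\to1$. It proves (2) uniformly in $u$, and (4) for $\alpha<2$.

(ii) Use the versions of Lemma 4(ii) and take $\mu_n=N_n/n$, so that $\mu_n/\varepsilon_n=N_n/k_n$. By (16),

$$\int\omega\,dN_n=o_{\mathbb P}(\sqrt n), \tag{19}$$

which is the first assumption of Lemma 2. Almost surely no $\|Y_i\|$ is rational, so (14) holds for $N$ on every sphere of rational radius. Lemma 3 gives the second assumption, with $\Gamma(r,u)=G_N(ru)/k$.

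We check (12). Almost surely two of the $Y_i$ are linearly independent, so the first property follows from (9) and (17). By (9) again,

$$G_N(ru)\ge\frac18\sum_{\|Y_i\|\ge r}\|\Pi_uw_i\|^2.$$

The second property follows from (17), because $\sum_i(1-|\langle w_{2i-1},w_{2i}\rangle|)=\infty$ almost surely. Finally, $\int\omega^2dN<\infty$ almost surely, so $\sup_uG_N(ru)\le C\sum_i\omega(Y_i/r)^2\to0$ as $r\to\infty$. Lemma 2 now proves the first claim.

If $\sigma\{u\}=0$, then almost surely no $Y_i$ lies on the ray of direction $u$. Thus (14) holds with $z_n'=\rho_k(u)u$. For $\alpha<1$, Lemma 3 and (11) give the limit of the direction.

(iii) Let $\tau_n=b_n/\sqrt{k_n}$. The measure $\mu_n=P_n^{\tau_n}$ is the image of $N_n/n$ under $y\mapsto\sqrt{k_n}\,y$. We argue pathwise along a subsequence. The measure $N$ has bounded support and the $N_n$ are integer-valued, so the $N_n$ are eventually carried by one fixed ball. Hence $\|y\|^jN_n\to\|y\|^jN$ weakly for $j=2$, and for $j=1$ if $\alpha<1$.

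By (19), $\int\omega\,d\mu_n=o(\sqrt{k_n/n})=o(\sqrt{\varepsilon_n})$. By (8), uniformly in $u$,

$$\frac{G_{\mu_n}(ru)}{\varepsilon_n}=\frac1{2r^2}\int\|\Pi_uy\|^2N_n(dy)+O(\sqrt{k_n})\to\frac1{2r^2}\sum_i\|\Pi_uY_i\|^2.$$

The limit satisfies (12) by (17), and Lemma 2 gives the first claim.

In particular, the points $z=\widehat q_n(\lambda_nu)/\tau_n=r\theta$ stay in an annulus, which eventually has no $\mu_n$-mass. If $\alpha<1$, then (8) yields, uniformly in $u$,

$$\frac{nr}{\sqrt{k_n}}H_{\mu_n}(z)=\Pi_\theta\int y\,N_n(dy)+O(\sqrt{k_n})\to\Pi_u\sum_iY_i.$$

Since $nr/\sqrt{k_n}=nR_n(u)/b_n$, the result follows from (11). ■

### 4.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** (i) By passing to subsequences, assume that $k_n$ converges in $[0,\infty]$. Let $\tau_n\to\infty$ be the scale $t_n$, $b_n$ or $b_n/\sqrt{k_n}$ used in the corresponding case of Theorem 1. With probability arbitrarily close to one, all the points $z=\widehat q_n(\lambda_nu)/\tau_n=r\theta$ lie in a fixed annulus for large $n$. Also $\theta-u\rightsquigarrow0$.

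For $\mu_n=P_n^{\tau_n}$, (8) and Lemma 5 with $\varphi(w)=w$ give

$$rH_{\mu_n}(z)/c_n\rightsquigarrow I(u),\qquad\mu_n\{z\}/c_n\rightsquigarrow0.$$

Here $r/c_n=R_n(u)/\mathcal L(\tau_n\wedge b_n)$. By slow variation, $\mathcal L(R_n(u)\wedge b_n)/\mathcal L(\tau_n\wedge b_n)\rightsquigarrow1$. Now use (11).

(ii) The function $U(t)=\frac12\mathbb E\,\omega(X/t)^2$ is continuous and nonincreasing, so $U(t_n)=\varepsilon_n$ for large $n$. Set

$$\tau_n=\big(\mathcal L(t_n\wedge b_n)/\varepsilon_n\big)^{1/2}.$$

If $t_n\le b_n$, then $\tau_n=t_n$. Otherwise $U(b_n)\ge\varepsilon_n$, and so $\tau_n\ge b_n$. In both cases $\tau_n\wedge b_n=t_n\wedge b_n$, and thus $c_n=2\varepsilon_n$ in Lemma 5.

For $\mu_n=P_n^{\tau_n}$, that lemma and (8) give $G_{\mu_n}(ru)/\varepsilon_n\rightsquigarrow J(u)/r^2$. Since $\mathbb E\|X\|<\infty$, we also have $\int\omega\,d\mu_n=O_{\mathbb P}(1/\tau_n)=o_{\mathbb P}(\sqrt{\varepsilon_n})$. Lemma 2 yields

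$$\widehat q_n(\lambda_nu)/\tau_n\rightsquigarrow J(u)^{1/2}u, \tag{20}$$

and (ii) follows by slow variation of $\mathcal L$.

Replacing $P_n$ by $P$, $b_n$ by $\infty$ and $\tau_n$ by $t_n$ in these two arguments proves (3) uniformly in $u$, and (4) for $\alpha=2$. ■

**Proof of Corollary 1.** (i) For $\alpha=2$, compare (4) and (20). For $\alpha<2$, sufficiency follows from (4) and (18). To prove necessity, fix $u$ and suppose that $k_n\to k<\infty$ along a subsequence.

If $k=0$, take $\beta\in(\alpha,2)$. Potter's bounds give $t_n\ge b_nk_n^{-1/\beta}$ eventually, whereas $R_n(u)=O_{\mathbb P}(b_nk_n^{-1/2})$. The ratio $R_n(u)/\|q(\lambda_nu)\|$ therefore tends to $0$.

If $k>0$, this ratio converges in distribution to $k^{1/\alpha}\rho_k(u)/\rho(u)$, which is not constant. Indeed, for any $r>0$ there is $\eta>0$ with $\nu(g_{ru}>\eta)>0$. With positive probability, $N$ has more than $k/\eta$ points in this set, and then $\rho_k(u)\ge r$.

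(ii) By (8) and scaling, for all $R>0$, $\theta\in S$ and $x\in\mathbb H$,

$$\|Rh_{R\theta}(x)-\Pi_\theta x\|+R\,\mathbb 1_{\{x=R\theta\}}\le C\|x\|\,\omega(x/R).$$

The preceding proofs show that $\inf_uR_n(u)\to\infty$ in probability and $\Theta_n(u)\rightsquigarrow u$. For $R\ge M$, the $P_n$-integral of the right-hand side is at most $C\,\mathbb E[\|X\|\omega(X/M)]+o_{\mathbb P}(1)$, and this expectation tends to $0$ as $M\to\infty$. The law of large numbers and (11) complete the proof. ■

### 4.5 Proof of Theorem 3

In this paragraph the assumptions of Theorem 3 are in force. Write $\mu_n=P^{t_n}$, $\widehat\mu_n=P_n^{t_n}$ and

$$a_n=A(t_n),\qquad\delta_n=\sqrt{V(t_n)/n},\qquad\delta_n'=\sqrt{\varepsilon_n/n}.$$

The integral $\int\omega^2d\mu_n$ is of exact order $\varepsilon_n$, and

$$V(t_n)=O(\varepsilon_n),\quad\varepsilon_n=O(a_n),\quad a_n^2=o(\varepsilon_n),\quad a_n\delta_n'=o(\delta_n),\quad1/n=o(\delta_n). \tag{21}$$

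The fourth relation holds because $U/V$ is slowly varying, while $A$ has a negative index.

**Lemma 6.** *On any annulus and for large $n$, $G_{\mu_n}$ and $H_{\mu_n}$ are continuously differentiable, with $\|\nabla G_{\mu_n}\|\le C\varepsilon_n$ and $\|\nabla H_{\mu_n}\|\le Ca_n$. Uniformly on the annulus,*

$$\frac{r\,\partial_rG_{\mu_n}(r\theta)}{\varepsilon_n}\to-\alpha r^{-\alpha}J(\theta),\qquad\text{and, if }\alpha<2,\qquad\frac{r\,\partial_r[rH_{\mu_n}(r\theta)]}{\varepsilon_n}\to r^{1-\alpha}K(\theta).$$

*Both limits are continuous.*

**Proof of Lemma 6.** For $y\ne z$, put $\kappa_z(y)=s(z)-s(z-y)$. Then $\|\kappa_z\|\le C\omega$ and $\|\nabla_z\kappa_z\|\le C\omega\,(1+\|y-z\|^{-1})$. Since $g_z=\|\kappa_z\|^2/2$ and $h_z=\kappa_z-g_z\theta$,

$$\|\nabla_zg_z\|\le C\omega^2(1+\|y-z\|^{-1}),\qquad\|\nabla_zh_z\|\le C\omega\,(1+\|y-z\|^{-1}). \tag{22}$$

By $(D)$, the measures $\mu_n/V(t_n)$ have uniformly bounded densities on each annulus for large $n$, and so has their limit $\nu$. For each of them, the integral of $\|y-z\|^{-1}$ over $\{\|y-z\|\le\eta\}$ is $O(\eta^{d-1})$ as $\eta\to0$. As $d\ge2$, the gradients in (22) are uniformly integrable. Fubini's theorem along segments then justifies differentiation under the integral sign, and the bounds follow.

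The two radial derivatives are the integrals of

$$-\frac{r\|\Pi_\theta y\|^2}{\|y-z\|^3}\qquad\text{and}\qquad\frac{r\langle y,y-z\rangle\,\Pi_\theta y}{\|y-z\|^3}.$$

Because $\|\Pi_\theta y\|\le\|y\|\wedge\|y-z\|$, both are bounded by $C\omega^2(1+\|y-z\|^{-1})$.

Let $\alpha<2$ and $z_n\to z$. After division by $\varepsilon_n$, small neighborhoods of $0$ and $z$ contribute arbitrarily little, uniformly for large $n$. Outside them, the kernels are bounded and jointly continuous. By Lemma 4(i), the integrals at $z_n$ converge to the $\nu$-integrals at $z$. These equal $r\,\partial_r[r^{-\alpha}J(\theta)]$ and $r^{1-\alpha}K(\theta)$, by homogeneity of $\nu$. The annulus is compact, so the convergence is uniform and the limits are continuous.

For $\alpha=2$, the first kernel equals

$$-\omega(y)^2\|\Pi_\theta s(y)\|^2/r^2+O\big(\omega(y)^3(1+\|y-z\|^{-1})\big).$$

The remainder integrates to $O(V(t_n))=o(\varepsilon_n)$, and Lemma 5 applies to the main term. ■

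**Lemma 7.** *On any annulus, $Z_n=(G_{\widehat\mu_n}-G_{\mu_n})/\delta_n$ converges in distribution, for the uniform norm, to a continuous version of $z\mapsto W(g_z)$. The process $Z_n'=(H_{\widehat\mu_n}-H_{\mu_n})/\delta_n'$ is uniformly bounded in probability. If $\alpha<2$, it converges jointly with $Z_n$ to a continuous version of $z\mapsto W(h_z)$.*

**Proof of Lemma 7.** We use the following case of Theorem 2.11.22 in van der Vaart and Wellner (1996). Let $\{f_{n,z}\}$ be suitably measurable Vapnik–Chervonenkis classes of bounded index, with $z$ in a compact subset of a Euclidean space. Suppose that they have envelopes $\Phi_n$ with $\mathbb E\Phi_n^2=O(1)$ and $\sup\Phi_n=o(\sqrt n)$, and that $\mathbb E(f_{n,z}-f_{n,z'})^2\le C\|z-z'\|$. Then the empirical processes are asymptotically tight. They converge to a continuous Gaussian process if their covariances converge.

Take for $f_{n,z}$ the function $g_z(\cdot/t_n)/\sqrt{V(t_n)}$, or a coordinate of $h_z(\cdot/t_n)/\sqrt{\varepsilon_n}$. The subgraphs belong to fixed semialgebraic families. This gives measurability and a bounded Vapnik–Chervonenkis index (Stengle and Yukich, 1989).

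The envelopes $C\omega(\cdot/t_n)^2/\sqrt{V(t_n)}$ and $C\omega(\cdot/t_n)/\sqrt{\varepsilon_n}$ have bounded second moments; for the first, use (15) with $j=4$. They are $o(\sqrt n)$ because $nV(t_n)\to\infty$. For the increments, bound one factor $|f_{n,z}-f_{n,z'}|$ by twice the envelope. Bound the other by integrating (22) along a path in the annulus of length at most $C\|z-z'\|$. The density bound in the proof of Lemma 6 then gives the required inequality.

Products of means are negligible, since $\varepsilon_n^2=o(V(t_n))$ and $a_n^2=o(\varepsilon_n)$. The kernels are continuous $\nu$-almost everywhere, so Lemma 4(i) gives the limiting covariances. We use it with $j=4$ for $Z_n$, and with $j=2$ for the terms involving $Z_n'$ when $\alpha<2$. ■

**Proof of Theorem 3.** All estimates below are uniform in $u$. Write

$$z=q(\lambda_nu)/t_n=r\theta,\qquad\widehat z=\widehat q_n(\lambda_nu)/t_n=\widehat r\,\widehat\theta,\qquad\Delta=\widehat r/r-1,\qquad e=\widehat\theta-\theta.$$

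Since $nV(t_n)\to\infty$, we have $t_n\le b_n$ eventually. By (4), (18) and (20), both $z$ and $\widehat z$ converge to $\rho(u)u$, so we may work in a fixed annulus. There $(D)$ gives $\mu_n\{z\}=0$ and, almost surely, $\widehat\mu_n\{\widehat z\}\le1/n$. By (11) and Lemma 1(i),

$$\|\theta-u\|+\|\widehat\theta-u\|=O_{\mathbb P}(a_n). \tag{23}$$

Subtracting the relations (10) for $z$ from those for $\widehat z$ therefore yields

$$G_{\widehat\mu_n}(\widehat z)-G_{\mu_n}(z)=O_{\mathbb P}(a_n\|e\|+1/n), \tag{24}$$

$$H_{\widehat\mu_n}(\widehat z)-H_{\mu_n}(z)=\lambda_ne+O_{\mathbb P}(a_n\|e\|+1/n). \tag{25}$$

By Lemmas 6 and 7, the left-hand side of (25) is $O_{\mathbb P}(\delta_n'+a_n|\Delta|+a_n\|e\|)$. Hence $\|e\|=O_{\mathbb P}(\delta_n'+a_n|\Delta|)$, and (21) gives

$$a_n\|e\|=o_{\mathbb P}(\delta_n+\varepsilon_n|\Delta|). \tag{26}$$

Moving from $z$ to $\widehat r\theta$ and then to $\widehat z$, and using Lemma 6 with $\rho(u)^{-\alpha}J(u)=1$, we see that the left-hand side of (24) equals

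$$\delta_nZ_n(\widehat z)-(\alpha+o_{\mathbb P}(1))\varepsilon_n\Delta+O(\varepsilon_n\|e\|).$$

By (21), (26) and the asymptotic equicontinuity of $Z_n$,

$$\varepsilon_n\Delta/\delta_n=\alpha^{-1}Z_n(\rho(u)u)+o_{\mathbb P}(1). \tag{27}$$

This proves the first claim.

Now let $\alpha<2$, so that $\delta_n'\sim\delta_n$. By (26) and (27), $a_n\|e\|=o_{\mathbb P}(\delta_n)$. Applying $\Pi_u$ to (7) and using Lemma 1(iii), we find

$$(1-G_{\mu_n}(z))\,\Pi_uz=\Pi_u[rH_{\mu_n}(z)],\qquad(1-G_{\widehat\mu_n}(\widehat z))\,\Pi_u\widehat z=\Pi_u[\widehat rH_{\widehat\mu_n}(\widehat z)]+O(1/n).$$

The two scalar factors tend to $1$, and by (24) they differ by $o_{\mathbb P}(\delta_n)$. Lemmas 6 and 7 give

$$\widehat rH_{\widehat\mu_n}(\widehat z)-rH_{\mu_n}(z)=\rho(u)\delta_nZ_n'(\rho(u)u)+\rho(u)^{1-\alpha}K(u)\,\varepsilon_n\Delta+o_{\mathbb P}(\delta_n).$$

Both main terms are orthogonal to $u$. Consequently

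$$\frac{\Pi_u(\widehat z-z)}{r\delta_n}=Z_n'(\rho(u)u)+\frac{K(u)}{J(u)}\,\frac{\varepsilon_n\Delta}{\delta_n}+o_{\mathbb P}(1),$$

and the second claim follows from (27) and Lemma 7. ■

### 4.6 Proof of Corollary 2

Conditions $(R_\alpha)$ and $(D)$ hold, with $Q(x)dx=c\,\nu(dx)$. The total variation measure $|P-c\nu|$ gives mass $O(t^{-\alpha-\gamma})$ to $\{\|x\|>t\}$, and it integrates $\|x\|^2$ on bounded sets. Since $\alpha+\gamma<2$, Lemma 1(i) yields, uniformly in $\theta$,

$$G_P(r\theta)=cr^{-\alpha}J(\theta)+O(r^{-\alpha-\gamma}).$$

For $q(\lambda u)=r\theta$, (11) gives $\|\theta-u\|=O(A(r))$. The restriction on $\gamma$ ensures that $A(r)=O(r^{-\gamma})$ and $A(r)^2=O(r^{-\alpha-\gamma})$. The function $J$ is Lipschitz, being the limit on $S$ of the uniformly Lipschitz functions $G_{\mu_n}/\varepsilon_n$ of Lemma 6. Thus (10) gives $(1-\lambda)r^\alpha=cJ(u)+O(r^{-\gamma})$, which is (6).

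The assumptions imply $k_n\to\infty$. By (6) and Theorem 3, uniformly in $u$,

$$\log\frac{\|q_n^*(u)\|}{\|q(\lambda_n'u)\|}=\ell_n\Big(\frac1{\widehat\alpha_n}-\frac1\alpha\Big)+O_{\mathbb P}(k_n^{-1/2})+O(\varepsilon_n^{\gamma/\alpha}).$$

When $V(t)=ct^{-\alpha}(1+O(t^{-\gamma}))$, $k_n\to\infty$ and $\sqrt{k_n}(k_n/n)^{\gamma/\alpha}\to0$, the variable $\sqrt{k_n}(1/\widehat\alpha_n-1/\alpha)$ converges in distribution to $\mathcal N(0,\alpha^{-2})$ (Hall, 1982). As $\ell_n\to\infty$, this term dominates. As $\ell_n/\sqrt{k_n}\to0$, the logarithm may be linearized. Finally, by (11) and (23), the directions of $q_n^*(u)$ and $q(\lambda_n'u)$ are within $O_{\mathbb P}(\varepsilon_n^{\gamma/\alpha})=o_{\mathbb P}(k_n^{-1/2})$ of $u$. ■
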